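\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\su}{\mathbf u}
\newcommand{\sv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\g}{\mathbf g}
\newcommand{\sd}{\mathbf d}
\newcommand{\sa}{\mathbf a}
\newcommand{\cc}{\mathbf c}
\newcommand{\LC}{\mathcal L}
\newcommand{\TC}{\mathcal T}
\newcommand{\EC}{\mathcal E}
\newcommand{\CC}{\mathcal C}
\newcommand{\Sam}{\mathsf S}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{argmin}

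\title{\bf Nearly Tight Sample Complexity for Convex Composition Optimization,\\ With and Without Outer Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In convex composition optimization, an average of $n$ functions is applied to an average of $m$ maps, and only the result is assumed convex. Lin, Fan, Wang and Jordan solved this problem to accuracy $\epsilon$ with $O((m+n)\log(1/\epsilon)+1/\epsilon^3)$ samples and asked for a lower bound. Under weaker assumptions, we show that the complexity on a set of diameter $D$ is, up to logarithmic factors,
\[
m+n+n^{3/4}\Big(\frac{L_g^2\ell_fD^2}{\epsilon}\Big)^{1/2}+m^{3/4}\Big(\frac{L_f\ell_gD^2}{\epsilon}\Big)^{1/2}+m^{6/7}\Big(\frac{L_g\ell_f\ell_gD^3}{\epsilon}\Big)^{2/7},
\]
where $L_f,L_g$ are Lipschitz constants and $\ell_f,\ell_g$ are mean-square smoothness constants. The lower bound holds for all randomized algorithms. We also remove the smoothness of the outer function when that function is convex and known. The number of inner samples required is then $\widetilde\Theta(m+m^{7/8}/\sqrt\epsilon)$.
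\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{prob}
\min_{\x\in X}\ \Phi(\x)=F(\x)+r(\x),\qquad F=f\circ g,\quad f=\frac1n\sum_{i=1}^nf_i,\quad g=\frac1m\sum_{j=1}^mg_j ,
\end{equation}
with $X\subseteq\br^d$, $g_j:X\to\br^k$ and $f_i:\br^k\to\br$. The set $X$ and the functions $F$ and $r$ are convex, but the components need not be. Risk-averse learning and policy evaluation are the usual examples~\cite{Wang,Lin}. Another is the minimization of the worst of $k$ convex empirical risks. There $g_j$ lists the $k$ losses on the $j$th data point, and $f$ is the maximum of the coordinates or a soft maximum with smoothness of order $1/\epsilon$. The two layers then have very different smoothness, which a single constant for $F$ cannot describe.

The difficulty in~\eqref{prob} is that substituting an estimate of $g(\x)$ into $\nabla f$ biases the gradient. Write $N=m+n$. Lin, Fan, Wang and Jordan~\cite{Lin} control the bias with large batches and need $O(N\log(1/\epsilon)+\epsilon^{-3})$ samples. Xu and Xu~\cite{Xu} add momentum and reduce the second term to $\epsilon^{-2.5}$. Recursive estimators lead to $\widetilde O(N+\sqrt N/\epsilon)$~\cite{ZX19,Jiang25}, and to $O(\epsilon^{-2})$ if variances are assumed bounded~\cite{Jiang22}. Table~\ref{tab} collects these results. For a convex nonsmooth $f$, accelerated prox-linear methods use all $m$ maps in each of about $1/\sqrt\epsilon$ steps~\cite{DP}, while the variance-reduced method of~\cite{ZX20} is analyzed for stationary points.

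Without composition the picture is clearer. A convex average of $N$ nonconvex functions with mean-square smoothness $\ell$ can be minimized with $\widetilde O(N+N^{3/4}\sqrt{\ell D^2/\epsilon})$ samples~\cite{AZ}, and linear-span methods can do no better~\cite{ZG}. It is tempting to expect the same formula for~\eqref{prob}. But an inner sample contains a Jacobian, which helps to predict the value of $g$ nearby, and the formula ignores this. Our question is therefore:
\begin{quote}
\textsf{\emph{How does the sample complexity of~\eqref{prob} depend on the size and the smoothness of each layer?}}
\end{quote}
We answer it up to logarithmic factors. The complexity is never larger than the single-level formula and can be polynomially smaller. It contains a term $m^{6/7}\epsilon^{-2/7}$, which is the price of estimating the value of $g$. For a convex outer function with no smoothness, that price becomes $m^{7/8}\epsilon^{-1/2}$.

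Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:main} states the upper and lower bounds, which are proved in the Appendix.

\begin{table}[t]
\centering\small
\caption{Sample complexity when the Lipschitz and smoothness constants are fixed.}\label{tab}
\begin{tabular}{|l|l|l|}\hline
Method & Samples & Setting\\ \hline
Accelerated gradient~\cite{Nesterov} & $O(N/\sqrt\epsilon)$ & smooth $f$\\
SCVRG~\cite{Lin} & $O(N\log(1/\epsilon)+\epsilon^{-3})$ & smooth $f$\\
Compositional Katyusha~\cite{Xu} & $O(N\log(1/\epsilon)+\epsilon^{-2.5})$ & smooth $f$\\
Recursive estimators~\cite{ZX19,Jiang25} & $\widetilde O(N+\sqrt N/\epsilon)$ & smooth $f$\\
SMVR~\cite{Jiang22} & $O(\epsilon^{-2})$ & smooth $f$, bounded variances\\ \hline
\textbf{Theorems~\ref{thm:upper} and~\ref{thm:lower}} & $\widetilde\Theta(N+N^{3/4}/\sqrt\epsilon)$; see~\eqref{T} for all constants & smooth $f$\\
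\textbf{Theorem~\ref{thm:nonsmooth}} & $\widetilde\Theta(m+m^{7/8}/\sqrt\epsilon)$ & known convex nonsmooth $f$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} Norms are Euclidean for vectors and spectral for matrices, and $\partial g$ is the Jacobian of $g$. All minimizations are over $X$, and $\gap_P(\x)=P(\x)-\min P$. The symbols $O$ and $\Omega$ hide universal constants. A tilde also hides logarithms.

\textbf{Goal and oracle.} An \emph{inner sample} is one evaluation of $(g_j,\partial g_j)$ and an \emph{outer sample} is one evaluation of $(f_i,\nabla f_i)$. The algorithm chooses the index and the point. We count the expected number of samples needed to reach the following target.
\begin{definition}
A random point $\widehat\x\in X$ is $\epsilon$-optimal if $\BE[\gap_\Phi(\widehat\x)]\le\epsilon$.
\end{definition}
\begin{assumption}\label{as:convex}
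$X$ is compact and convex with diameter at most $D$, and $F$ is convex on $X$. The function $r$ is closed, convex and finite at some point of $X$. Projections onto $X$ and proximal steps for $r$ over $X$ are available.
\end{assumption}
\begin{assumption}\label{as:inner}
$f$ is $L_f$-Lipschitz on $\br^k$. For $\x,\y\in X$,
\[
\|\partial g(\x)\|\le L_g,\qquad \frac1m\sum_j\|\partial g_j(\x)-\partial g_j(\y)\|^2\le\ell_g^2\|\x-\y\|^2 .
\]
\end{assumption}
\begin{assumption}\label{as:outer}
For $\su,\sv\in\br^k$, $\frac1n\sum_i\|\nabla f_i(\su)-\nabla f_i(\sv)\|^2\le\ell_f^2\|\su-\sv\|^2$.
\end{assumption}
In~\cite{Lin} the four constants bound every single component. We call those stronger hypotheses \emph{componentwise}. We take all constants positive and put
\[
A=L_f\ell_g,\qquad B=L_g^2\ell_f,\qquad C=L_g\ell_f\ell_g,\qquad \ell=A+B,\qquad \LC=\log(e+\ell D^2/\epsilon).
\]
The gradient of $F$ is $\ell$-Lipschitz. By enlarging first $L_g$ and then $\ell_f$ if necessary, we assume throughout that
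\begin{equation}\label{norm}
\ell_gD\le L_g\quad\text{and}\quad A\le B,\qquad\text{so that}\qquad CD\le B\le\ell\le2B .
\end{equation}
When Assumption~\ref{as:outer} is dropped, only the first condition applies.

\section{Algorithm}\label{sec:alg}
The algorithm is assembled from two operations. The first acts on $Q=F+\psi$, where $\psi$ is $r$ plus an isotropic convex quadratic. Given a point $\su$, a convex model $M$ of $F$ and a weight $\bar\ell$, a \emph{step} returns
\begin{equation}\label{step}
\su^+=\argmin_{\x\in X}\ M(\x)+\psi(\x)+2\bar\ell\|\x-\su\|^2 .
\end{equation}
In the \emph{smooth case} (Assumption~\ref{as:outer}) we take $\bar\ell=\ell$ and $M(\x)=F(\su)+\langle\sv,\x-\su\rangle$, so~\eqref{step} is one proximal step for $r$. In the \emph{nonsmooth case} ($f$ convex and known) we take $\bar\ell=A$ and $M(\x)=f(\g+Z(\x-\su))$. The step is \emph{exact} if $\sv=\nabla F(\su)$, respectively $(\g,Z)=(g(\su),\partial g(\su))$.

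The second operation is the accelerated proximal point loop $\mathrm{Acc}(P,\x,\lambda,K)$. It sets $\x_K=\z_K=\x$, computes
\begin{equation}\label{acc}
\y_t=\Big(1-\frac2t\Big)\x_{t-1}+\frac2t\z_{t-1},\qquad \x_t\approx\argmin Q_t,\qquad \z_t=\x_{t-1}+\frac t2(\x_t-\x_{t-1})
\end{equation}
for $t=K+1,\dots,10K$, where $Q_t=P+\frac\lambda2\|\cdot-\y_t\|^2$, and returns $\x_{10K}$.

Algorithm~\ref{alg} applies this loop to $\Phi$ in stages. Its subproblems are solved by \emph{epochs}. An epoch receives $P=\Phi+\frac\mu2\|\cdot-\y\|^2$ with $\mu\le\bar\ell$ and a point $\su_0$, and it divides the expected gap by four. We write $\su_0,\su_1,\dots$ for its iterates and $\sd_s=\su_s-\su_{s-1}$.

\begin{algorithm}[t]
\caption{Accelerated compositional variance reduction}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\x\in X$ with $r(\x)<\infty$, accuracy $\epsilon$, and a decreasing schedule $\bar K(\cdot)$.
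\STATE \textbf{Initialization:} $\Delta=2^i\epsilon$ for the least integer $i\ge1$ with $\bar K(2^i\epsilon)\le1$.
\WHILE{$\Delta>\epsilon$}
\STATE $K=\lceil\bar K(\Delta)\rceil$ and $\lambda=K^2\Delta/D^2$.
\STATE $\x\leftarrow\mathrm{Acc}(\Phi,\x,\lambda,K)$ with $\x_t=\mathrm{Prox}(\y_t)$; then $\Delta\leftarrow\Delta/2$.
\ENDWHILE
\STATE \textbf{Output:} $\x$.
\medskip
\STATE \textbf{Subroutine} $\mathrm{Prox}(\y)$: let $P_\mu=\Phi+\frac\mu2\|\cdot-\y\|^2$, $\mu_0=\max\{\bar\ell,\lambda\}$ and $\mu_i=\max\{\lambda,2^{-i}\mu_0\}$.
\STATE Obtain $\su$ by one exact step for $P_{\mu_0}$, with weight $\mu_0$, from the projection of $\y$ onto $X$.
\FOR{$i=0,\dots,\lceil\log_2(\mu_0/\lambda)\rceil+\lceil\log_2K\rceil+8$}
\STATE Update $\su$ by one epoch for $P_{\mu_i}$. If $\lambda>\bar\ell$, an epoch means ten exact steps with weight $\lambda$.
\ENDFOR
\STATE Return $\su$.
\end{algorithmic}
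\end{algorithm}

\textbf{The smooth epoch.} Set
\[
\Lambda=\max\{\mu,\ell/\sqrt n\},\quad K'=\lceil\sqrt{\Lambda/\mu}\,\rceil,\quad H=\lceil\ell/\Lambda\rceil,\quad J=\lceil50\ln(10K')\rceil,\quad \kappa=\frac{10^{-8}\Lambda\ell}{(10K')^3}.
\]
The epoch runs $\mathrm{Acc}(P,\su_0,\Lambda,K')$. It obtains $\x_t$ from $\x_{t-1}$ by $J$ \emph{blocks} of $H$ steps for $Q_t$. All these steps form one path $\su_0,\dots,\su_S$ with $S=9K'JH$, and the step from $\su_s$ uses the vector $\sv_s$ defined next.

For a finite family $(\xi_j)$ and a real $\beta>0$, draw a Poisson number, with mean $\beta$, of fresh uniform indices. Let $\Sam_\beta[\xi_j]$ be the sum of the chosen $\xi_j$ divided by $\beta$. Its mean is the average of the $\xi_j$, and its variance is $1/\beta$ times the average of $\|\xi_j\|^2$. This allows fewer than one sample per step.

Let $Z=\partial g(\su_0)$ and $h_j(\x)=g_j(\x)-\partial g_j(\su_0)\x$. Let $\bar\w$ denote the projection of $\w$ onto the ball of radius $L_f$. Starting from $\g_0=g(\su_0)$, $\w_0=\nabla f(\g_0)$ and $\sv_0=Z^\top\w_0$, compute in order
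\begin{align}
\g_s&=\g_{s-1}+Z\sd_s+\Sam_{\beta_s}\big[h_j(\su_s)-h_j(\su_{s-1})\big],\label{up:g}\\
\w_s&=\begin{cases}\nabla f(\g_s)&\text{if $H$ divides $s$},\\ \w_{s-1}+\Sam_{30H}\big[\nabla f_i(\g_s)-\nabla f_i(\g_{s-1})\big]&\text{otherwise},\end{cases}\label{up:w}\\
\sv_s&=\sv_{s-1}+Z^\top(\bar\w_s-\bar\w_{s-1})+\Sam_{\beta_s}\big[\partial h_j(\su_s)^\top\bar\w_s-\partial h_j(\su_{s-1})^\top\bar\w_{s-1}\big].\label{up:v}
\end{align}
The inner sampling rate grows with the distance from the reference point:
\[
\beta_s=(A^2+C^2\rho_s^2)/\kappa,\qquad \rho_s=\max\{\|\su_s-\su_0\|,\|\su_{s-1}-\su_0\|\}.
\]

\textbf{The nonsmooth epoch.} We use the following known fact~\cite{BCL,JN}. There is $\nu=O(\log(2d))$, $\nu\ge1$, such that every adapted, square-integrable sequence of random $k\times d$ matrices $Y_i$ satisfies
\begin{equation}\label{matrix}
\BE\Big\|\sum_i\big(Y_i-\BE[Y_i\mid\text{past}]\big)\Big\|^2\le\nu\sum_i\BE\|Y_i\|^2 .
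\end{equation}
The epoch consists of eleven blocks of $H=\lceil A/\mu\rceil$ steps for $P$. We restart the index $s$ in each block, and the block begins with the exact $(\g_0,Z_0)$. After each step, draw $b=\lceil64\nu H^3\rceil$ independent uniform indices $j$ and set
\begin{align*}
\g_s&=\g_{s-1}+Z_{s-1}\sd_s+\frac1b\sum_j\big(g_j(\su_s)-g_j(\su_{s-1})-\partial g_j(\su_{s-1})\sd_s\big),\\
Z_s&=Z_{s-1}+\frac1b\sum_j\big(\partial g_j(\su_s)-\partial g_j(\su_{s-1})\big).
\end{align*}

Several ingredients come from earlier work. The loop~\eqref{acc} is an inexact form of G\"uler's method~\cite{Guler}, as in Catalyst~\cite{Catalyst}. Recursive estimators are due to~\cite{SARAH,SPIDER} and were applied to compositions in~\cite{ZX19}. Correcting the estimate of $g$ by Jacobians is taken from~\cite{ZX20}. Exploiting the smallness of the proximal displacements goes back to~\cite{MS}, and doing so with fixed parameters and variable inner cost goes back to~\cite{KG}.

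Algorithm~\ref{alg} differs from the methods of Table~\ref{tab} in two ways. It evaluates the two full sums at different frequencies, in the spirit of gradient sliding~\cite{Lan}. It also lets the large constant $B$ enter the inner sampling rate only through $C\rho_s$, which is much smaller near the reference point.

\section{Sample Complexity}\label{sec:main}
Both bounds for the smooth case are expressed through
\begin{equation}\label{T}
\TC=n^{3/4}\Big(\frac{BD^2}{\epsilon}\Big)^{1/2}+m^{3/4}\Big(\frac{AD^2}{\epsilon}\Big)^{1/2}+m^{6/7}\Big(\frac{CD^3}{\epsilon}\Big)^{2/7}.
\end{equation}
\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:convex}--\ref{as:outer}, run Algorithm~\ref{alg} with smooth epochs and
\[
\bar K(\Delta)=\max\Big\{\Big(\frac{\LC A^2D^4}{N\Delta^2}\Big)^{1/4},\ \Big(\frac{\LC^2C^2D^6}{N\Delta^2}\Big)^{1/7}\Big\}.
\]
The output is $\epsilon$-optimal, and the expected number of samples is $O((m+n)\LC+\TC\LC^2)$, independently of $d$ and $k$.
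\end{theorem}
\begin{theorem}\label{thm:lower}
Fix $m$, $n$, constants satisfying~\eqref{norm}, and $\epsilon\le\min\{L_f^2/\ell_f,\,L_fL_gD/10\}$. Suppose a randomized algorithm returns an $\epsilon$-optimal point for every problem, of any dimension, that satisfies Assumptions~\ref{as:convex}--\ref{as:outer}. Then it uses $\Omega(m+n+\TC)$ samples in expectation on one of them.

If the last term of~\eqref{T} exceeds a large enough constant times $m$, that term is a lower bound already under the componentwise hypotheses, with all $f_i$ equal.
\end{theorem}
\begin{theorem}\label{thm:nonsmooth}
Let Assumptions~\ref{as:convex} and~\ref{as:inner} hold, and let $f$ be convex and known to the algorithm. With nonsmooth epochs and $\bar K(\Delta)=(\nu/m)^{1/8}(AD^2/\Delta)^{1/2}$, Algorithm~\ref{alg} returns an $\epsilon$-optimal point using
\[
\widetilde O\Big(m+m^{7/8}\sqrt{AD^2/\epsilon}\Big)
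\]
inner samples, where the hidden factors are logarithmic in $d$ and $AD^2/\epsilon$. For $\epsilon\le L_fL_gD/10$, every randomized algorithm for this class needs $\Omega(m+m^{7/8}\sqrt{AD^2/\epsilon})$ inner samples in expectation. The hard problems have dimension polynomial in $m$ and $AD^2/\epsilon$. Those used for the second term satisfy Assumption~\ref{as:inner} componentwise.
\end{theorem}

\begin{remark}
With the constants fixed, Young's inequality bounds the cost in Theorem~\ref{thm:upper} by $O(N\log(1/\epsilon))+\widetilde O(\epsilon^{-2})$. This replaces the exponents $3$ of~\cite{Lin} and $2.5$ of~\cite{Xu} by $2$. The cost is also $\widetilde O(N+N^{3/4}/\sqrt\epsilon)$. For $N=\epsilon^{-a}$ with $0<a<2$, this is polynomially below every earlier entry of Table~\ref{tab}. For $a>2$ the method of~\cite{Jiang22} is cheaper when it applies, but it needs variance bounds that we do not assume.
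\end{remark}
\begin{remark}
By~\eqref{norm}, $N+\TC=O(N+N^{3/4}\sqrt{\ell D^2/\epsilon})$, and the gain over this single-level rate can be polynomial. Take the scaling of a smoothed maximum, $n=D=L_f=L_g=\ell_g=1$ and $\ell_f=1/\epsilon$, with $m=\epsilon^{-2}$. Accelerated gradient costs $\epsilon^{-3}$ and the single-level formula gives $\epsilon^{-5/2}$. The true complexity is $\widetilde\Theta(\epsilon^{-16/7})$, and it comes from the last term of~\eqref{T}. The exponents $6/7$ and $2/7$ were recently found by Tsedenov and Kovalev~\cite{TK} for finite sums with a Hessian oracle. In our problem the pair $(g_j,\partial g_j)$ plays the part of their gradient and Hessian.
\end{remark}
\begin{remark}
Theorem~\ref{thm:nonsmooth} gives $\widetilde O(m+\epsilon^{-4})$ without outer smoothness. Taking $m=\epsilon^{-a}$ in its lower bound shows that $\widetilde O(m+\epsilon^{-a})$ is impossible for every $0\le a<4$. In particular, the bound of~\cite{Lin} does not extend to this setting.
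\end{remark}

\section{Conclusions}
We have determined the sample complexity of convex composition optimization up to logarithmic factors, both for smooth outer functions and for known convex nonsmooth ones. The results are theoretical, and the numerical constants have not been tuned. The logarithmic gaps remain. Our hard problems for the exponents $6/7$ and $7/8$ are componentwise smooth. Those for the two terms with exponent $3/4$ and for the term $m+n$ use the averaged form of our assumptions, and we do not prove those terms necessary under the componentwise hypotheses.

\section*{APPENDIX}
\subsection*{A. Upper bounds}
\begin{lemma}\label{lem:step}
Let $Q=F+\psi$ be $\mu$-strongly convex with $\mu\le\bar\ell$ and minimizer $\x^*$. If $|M(\x)-F(\x)|\le\bar\ell\|\x-\su\|^2+\delta$ on $X$, then the step~\eqref{step} satisfies
\begin{align}
\gap_Q(\su^+)&\le3\bar\ell\|\su-\x^*\|^2+2\delta,\label{step1}\\
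\gap_Q(\su^+)+\bar\ell\|\su^+-\su\|^2&\le\Big(1-\frac{\mu}{7\bar\ell}\Big)\gap_Q(\su)+2\delta.\label{step2}
\end{align}
Consequently, $H=\lceil\bar\ell/\mu\rceil$ consecutive steps with errors $\delta_0,\dots,\delta_{H-1}$ satisfy
\begin{equation}\label{block}
\gap_Q(\su_H)+\frac57\bar\ell\sum_{s=1}^H\|\sd_s\|^2\le\frac78\gap_Q(\su_0)+2\sum_{s=0}^{H-1}\delta_s .
\end{equation}
\end{lemma}
\begin{proof}
Use the model bound at $\su^+$, the minimality of $\su^+$, and the model bound at any $\x\in X$. This gives
\[
Q(\su^+)+\bar\ell\|\su^+-\su\|^2\le Q(\x)+3\bar\ell\|\x-\su\|^2+2\delta .
\]
The choice $\x=\x^*$ proves~\eqref{step1}. For $\x=\su+\alpha(\x^*-\su)$ with $\alpha=\mu/(7\bar\ell)\le1/7$, strong convexity gives
\[
\gap_Q(\x)\le(1-\alpha)\gap_Q(\su)-\tfrac\mu2\alpha(1-\alpha)\|\su-\x^*\|^2 .
\]
Since $\frac\mu2\alpha(1-\alpha)\ge3\bar\ell\alpha^2$, we obtain~\eqref{step2}. Unrolling it yields~\eqref{block}, because $5/7\le1-\alpha H\le(1-\alpha)^H\le e^{-1/7}\le7/8$.
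\end{proof}

\begin{lemma}\label{lem:acc}
Consider~\eqref{acc} for a convex $P$ with minimizer $\x^*$. Put $T=10K$, $\delta_t=\gap_{Q_t}(\x_t)$,
\[
V_t=t^2\gap_P(\x_t)+2\lambda\|\z_t-\x^*\|^2,\qquad V_{\rm in}=(K^2-1)\gap_P(\x_K)+2\lambda\|\x_K-\x^*\|^2 .
\]
Then for $K<t\le T$,
\[
V_t+\frac{\lambda K^2}{2}\sum_{i=K+1}^t\|\x_i-\y_i\|^2\le2V_{\rm in}+4T^3\sum_{i=K+1}^t\delta_i .
\]
\end{lemma}
\begin{proof}
Let $\mathbf p$ minimize $Q_t$ and let $\tau=1/(2T)$. Strong convexity gives $Q_t(\x)\ge Q_t(\x_t)-\delta_t+\frac\lambda2\|\x-\mathbf p\|^2$ and $\frac\lambda2\|\x_t-\mathbf p\|^2\le\delta_t$. By Young's inequality, $\|\x-\mathbf p\|^2\ge(1-\tau)\|\x-\x_t\|^2-(\tau^{-1}-1)\|\x_t-\mathbf p\|^2$. Hence
\[
Q_t(\x_t)+(1-\tau)\tfrac\lambda2\|\x-\x_t\|^2\le Q_t(\x)+\delta_t/\tau .
\]
Take $\x=(1-\frac2t)\x_{t-1}+\frac2t\x^*$. Then $\x-\y_t=\frac2t(\x^*-\z_{t-1})$ and $\x-\x_t=\frac2t(\x^*-\z_t)$. Using convexity of $P$ and multiplying by $t^2$,
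\[
(1-\tau)V_t+\frac{\lambda t^2}2\|\x_t-\y_t\|^2\le\big((t-1)^2-1\big)\gap_P(\x_{t-1})+2\lambda\|\z_{t-1}-\x^*\|^2+2T^3\delta_t .
\]
Multiply by $(1-\tau)^{t-K-1}$, sum over $t$, and use $(1-\tau)^T\ge1/2$.
\end{proof}

For a smooth epoch let $\EC=\sum_{s=1}^S\BE\|\sd_s\|^2$, which is finite because $X$ is bounded. Let $\EC_{\rm bl}$ be the part of this sum contributed by the steps of a given block.

\begin{lemma}\label{lem:est}
If the step from $\su_s$ belongs to that block, then
\[
\BE\|\sv_s-\nabla F(\su_s)\|^2\le57\kappa\EC+\frac{B^2}{5H}\EC_{\rm bl}.
\]
\end{lemma}
\begin{proof}
The root mean square over $j$ of $\|\partial h_j(\x)\|$ is at most $\ell_g\|\x-\su_0\|$. Integrating along a segment, the root mean square of $\|h_j(\su_s)-h_j(\su_{s-1})\|$ is at most $\ell_g\rho_s\|\sd_s\|$. So $\g_s-g(\su_s)$ is a martingale whose $s$th increment has conditional variance at most $\ell_g^2\rho_s^2\|\sd_s\|^2/\beta_s\le\kappa\|\sd_s\|^2/(L_g\ell_f)^2$. Since $\kappa\le B^2$ by~\eqref{norm}, it follows that
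\begin{equation}\label{e1}
\BE\|\g_s-g(\su_s)\|^2\le\frac{\kappa\EC}{(L_g\ell_f)^2},\qquad \BE\|\g_s-\g_{s-1}\|^2\le2L_g^2\,\BE\|\sd_s\|^2 .
\end{equation}
Within a block, $\w_s-\nabla f(\g_s)$ is a martingale that starts at zero. Therefore
\begin{equation}\label{e2}
\BE\|\w_s-\nabla f(\g_s)\|^2\le\frac{(L_g\ell_f)^2}{15H}\EC_{\rm bl}.
\end{equation}
If $H$ does not divide $s$, then $\BE\|\w_s-\w_{s-1}\|^2\le2\ell_f^2\,\BE\|\g_s-\g_{s-1}\|^2$. If it does, the same holds with the extra term $2\BE\|\w_{s-1}-\nabla f(\g_{s-1})\|^2$. Summing and using~\eqref{e1} and~\eqref{e2},
\begin{equation}\label{e3}
\sum_s\BE\|\w_s-\w_{s-1}\|^2\le8(L_g\ell_f)^2\EC .
\end{equation}
Projection is nonexpansive and $\|\nabla f\|\le L_f$, so~\eqref{e2} and~\eqref{e3} also hold for $\bar\w$.

The vector sampled in~\eqref{up:v} equals
\[
(\partial g_j(\su_s)-\partial g_j(\su_{s-1}))^\top\bar\w_s+\partial h_j(\su_{s-1})^\top(\bar\w_s-\bar\w_{s-1}).
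\]
Its mean square over $j$, divided by $\beta_s$, is at most $2\kappa\|\sd_s\|^2+2\kappa\|\bar\w_s-\bar\w_{s-1}\|^2/(L_g\ell_f)^2$. The indices are drawn after $\bar\w_s$ is known, so $\sv_s-\partial g(\su_s)^\top\bar\w_s$ is a martingale. By~\eqref{e3} its second moment is at most $18\kappa\EC$. Finally,
\[
\sv_s-\nabla F(\su_s)=\big[\sv_s-\partial g(\su_s)^\top\bar\w_s\big]+\partial g(\su_s)^\top\big[\bar\w_s-\nabla f(\g_s)\big]+\partial g(\su_s)^\top\big[\nabla f(\g_s)-\nabla f(g(\su_s))\big].
\]
The three terms have second moments at most $18\kappa\EC$, $B^2\EC_{\rm bl}/(15H)$ and $\kappa\EC$. Three times their sum is the stated bound.
\end{proof}

The estimation error is thus controlled by the movement of the iterates. The next lemma controls the movement by the error and solves the resulting pair of inequalities.

\begin{lemma}\label{lem:smooth}
Let $\epsilon/D^2\le\mu\le\ell$ and $G=\gap_P(\su_0)<\infty$. A smooth epoch returns a point with expected gap at most $G/4$. Its expected number of samples is
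\[
O\Big(N+\LC n^{3/4}\sqrt{\ell/\mu}+\LC A^2/\mu^2+\LC^2C^2G/\mu^3\Big).
\]
\end{lemma}
\begin{proof}
Write $K$ for $K'$ and let $T=10K$. The linear model satisfies the hypothesis of Lemma~\ref{lem:step} with error $\|\sv_s-\nabla F(\su_s)\|^2/(2\ell)$, and each $Q_t$ is $\Lambda$-strongly convex. Put $\zeta=114\kappa\EC/\Lambda$. By~\eqref{block}, Lemma~\ref{lem:est} and $H\le2\ell/\Lambda$, the expected $Q_t$-gaps $q$ before and $q^+$ after a block satisfy
\[
q^++\tfrac\ell2\EC_{\rm bl}\le\tfrac78q+\zeta .
\]
In particular, all expected gaps are finite, and so is $\bar V=\max_{K\le t\le T}\BE V_t$. Here $V_t$ is as in Lemma~\ref{lem:acc} with $\lambda=\Lambda$.

Since $\|\x-\x^*\|^2\le2\gap_P(\x)/\mu$ and $\Lambda\le\mu K^2$, we have $V_K\le5K^2G$ and
\[
\gap_{Q_t}(\x_{t-1})\le\gap_P(\x_{t-1})+\frac{4\Lambda}{t^2}\big(\|\z_{t-1}-\x^*\|^2+\|\x_{t-1}-\x^*\|^2\big)\le\frac{9V_{t-1}}{K^2}.
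\]
Iterating the block inequality over the $J$ blocks of each subproblem gives
\begin{equation}\label{two}
\BE\gap_{Q_t}(\x_t)\le\Big(\frac78\Big)^J\frac{9\bar V}{K^2}+8\zeta,\qquad \EC\le\frac{2T}{\ell}\Big(\frac{9\bar V}{K^2}+J\zeta\Big).
\end{equation}
Substitute the second inequality into the definition of $\zeta$ and use $J\le2T^2$. This gives $\zeta\le228\cdot10^{-8}(900\bar V/T^4+2\zeta)$, and hence $\zeta\le\bar V/(128T^4)$. The choice of $J$ ensures $36T^4(7/8)^J/K^2\le1/4$. Lemma~\ref{lem:acc} and the first inequality in~\eqref{two} now give $\bar V\le10K^2G+\bar V/4+\bar V/4$. Thus $\bar V\le20K^2G$, and the output has expected gap at most $\bar V/T^2\le G/5$.

It remains to count samples. By~\eqref{two}, $\EC=O(KG/\ell)$. Also $S=O(KJ\ell/\Lambda)$, $K^2\le4\Lambda/\mu$ and $J=O(\LC)$. Hence $S/\kappa=O(J/\mu^2)$, and by the Cauchy--Schwarz inequality $\BE\rho_s^2\le S\EC=O(JG/\mu)$. Each drawn index costs $O(1)$ samples, so the inner cost is
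\[
O\Big(m+\sum_s\BE\beta_s\Big)=O\big(m+JA^2/\mu^2+J^2C^2G/\mu^3\big).
\]
Each of the $9KJ$ blocks uses $O(n+H^2)=O(n)$ outer samples. If $K=1$, the total is $O(n)$. Otherwise $\Lambda=\ell/\sqrt n$ and the total is $O(Jn^{3/4}\sqrt{\ell/\mu})$.
\end{proof}

\begin{lemma}\label{lem:nonsmooth}
Let $f$ be convex and $\mu\le A$. A nonsmooth epoch divides the expected gap by at least four and uses $O(m+\nu(A/\mu)^4)$ inner samples.
\end{lemma}
\begin{proof}
Fix a block. Let $\EC=\sum_{s=1}^H\BE\|\sd_s\|^2$ and $E_s=Z_s-\partial g(\su_s)$. By Taylor's bound for $g$, the Lipschitz property of $f$ and Young's inequality, the model at $\su_s$ satisfies the hypothesis of Lemma~\ref{lem:step} with
\[
\delta_s=L_f\|\g_s-g(\su_s)\|+L_f^2\|E_s\|^2/(2A).
\]
By~\eqref{matrix}, $\BE\|E_s\|^2\le\nu\ell_g^2\EC/b$. The $s$th increment of $\g_s-g(\su_s)$ is $E_{s-1}\sd_s$ plus a centered average of $b$ Taylor remainders. The conditional expected norm of that average is at most $\ell_g\|\sd_s\|^2/(2\sqrt b)$. The triangle and Cauchy--Schwarz inequalities give
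\[
\BE\delta_s\le A\EC\Big(\sqrt{\frac{\nu H}{b}}+\frac1{2\sqrt b}+\frac{\nu}{2b}\Big)\le\frac{A\EC}{4H}.
\]
In expectation, the errors in~\eqref{block} are therefore absorbed by the term $\frac57A\EC$. So each block multiplies the expected gap by at most $7/8$, and $(7/8)^{11}\le1/4$. A block costs $O(m+Hb)$ samples.
\end{proof}

When $\lambda>\bar\ell$, ten exact steps also divide the gap by four, by~\eqref{step2}. They cost $O(N)$ samples, or $O(m)$ in the nonsmooth case. The next lemma therefore applies to all three kinds of epoch.

\begin{lemma}\label{lem:stage}
Consider a stage of Algorithm~\ref{alg} that has $K=1$ or starts with expected gap at most $\Delta$. Let $R_t=\|\y_t-\argmin Q_t\|$. Then:
\begin{enumerate}
\item given $\y_t$, epoch $i$ of $\mathrm{Prox}(\y_t)$ starts with expected gap at most $3\mu_iR_t^2$;
\item $\sum_t\BE R_t^2\le96\Delta/\lambda$, and the stage ends with expected gap at most $\Delta/2$.
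\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathbf p_\mu$ minimize $P_\mu$. Adding the inequalities $P_\mu(\mathbf p_\mu)\le P_\mu(\mathbf p_{\mu'})$ and $P_{\mu'}(\mathbf p_{\mu'})\le P_{\mu'}(\mathbf p_\mu)$ shows that $\|\mathbf p_\mu-\y_t\|$ is nonincreasing in $\mu$. It is thus at most $R_t$ for $\mu\ge\lambda$.

Let $G_i$ be the expected gap at the start of epoch $i$. By~\eqref{step1} and nonexpansiveness of the projection, $G_0\le3\mu_0R_t^2$. For $\lambda\le\mu'\le\mu\le2\mu'$,
\[
\gap_{P_{\mu'}}(\x)\le P_\mu(\x)-P_\mu(\mathbf p_{\mu'})+\tfrac{\mu-\mu'}2\|\mathbf p_{\mu'}-\y_t\|^2\le\gap_{P_\mu}(\x)+\tfrac{\mu'}2R_t^2 .
\]
So $G_{i+1}\le G_i/4+\mu_{i+1}R_t^2/2$, and the first claim follows by induction.

The last $\lceil\log_2K\rceil+9$ epochs all act on $P_\lambda=Q_t$. Hence $\delta_t=\gap_{Q_t}(\x_t)$ satisfies $\BE\delta_t\le\lambda\BE R_t^2/(64000K)$. Together with $R_t^2\le2\|\x_t-\y_t\|^2+4\delta_t/\lambda$, this gives $\BE R_t^2\le4\BE\|\x_t-\y_t\|^2$. Under either hypothesis, $\BE V_{\rm in}\le K^2\Delta+2\lambda D^2=3K^2\Delta$. Lemma~\ref{lem:acc} now yields
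\[
\BE V_{10K}+\frac{\lambda K^2}{8}\sum_t\BE R_t^2\le6K^2\Delta+\frac{\lambda K^2}{16}\sum_t\BE R_t^2 ,
\]
which implies the second claim.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}:} The first stage has $K=1$ and the last has $\Delta=2\epsilon$. So the output is $\epsilon$-optimal by Lemma~\ref{lem:stage}. Since $\lambda\ge\epsilon/D^2$ and $\log K=O(\LC)$, each call of Prox has $O(\LC)$ epochs. By Lemmas~\ref{lem:smooth} and~\ref{lem:stage}, the expected cost of a stage is $O(\LC)$ times
\[
KN+\LC Kn^{3/4}\sqrt{\frac\ell\lambda}+\frac{\LC KA^2}{\lambda^2}+\frac{\LC^2C^2\Delta}{\lambda^3}.
\]
Because $\lambda=K^2\Delta/D^2$ and $K\ge\bar K(\Delta)$, the last two terms are each at most $KN$. The second equals $\LC n^{3/4}\sqrt{\ell D^2/\Delta}$. After the first stage $K\le2\bar K(\Delta)$, so the sums over stages are geometric. The total is
\[
O\Big(\LC N+\LC^2n^{3/4}\Big(\frac{BD^2}\epsilon\Big)^{1/2}+\LC^{5/4}N^{3/4}\Big(\frac{AD^2}\epsilon\Big)^{1/2}+\LC^{9/7}N^{6/7}\Big(\frac{CD^3}\epsilon\Big)^{2/7}\Big).
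\]
If $n\le m$, this is the claim. If $n>m$, then by~\eqref{norm} the third term is dominated by the second. The fourth is at most a constant times $(\LC n)^{3/7}\big(\LC^{3/2}n^{3/4}(BD^2/\epsilon)^{1/2}\big)^{4/7}$, which is dominated by the first two. \qed

\medskip
\noindent\textbf{Proof of the upper bound in Theorem~\ref{thm:nonsmooth}:} Correctness again follows from Lemma~\ref{lem:stage}. The schedule ensures $\nu(A/\lambda)^4\le m$, so every epoch costs $O(m)$ by Lemma~\ref{lem:nonsmooth}. There are $O(1+\bar K(\epsilon))$ calls of Prox, each with $O(\log(e+\nu AD^2/\epsilon))$ epochs. \qed

\subsection*{B. Lower bounds}
The hard problems for the accuracy-dependent terms share one objective, a convex chain along $K$ hidden coordinates. They differ in how the name of the next coordinate is concealed. The chain with a flat region follows~\cite{WS}. The weakly biased sign tables and the counting of phases follow Peng, Tang and Jia~\cite{Peng}, who place such tables in gradients. The terms with exponent $3/4$ are versions, for arbitrary algorithms, of the bound in~\cite{ZG}. The new step is to place the table in the \emph{value} of $g$ and to let $f$ decode it.

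\textbf{Hidden data.} Let $M\ge16$ be the number of components in the layer under attack, and let $q=\lfloor M/16\rfloor$. Choose an integer $w\in[\sqrt M/2,\sqrt M]$ with the parity of $M$, and put $\vartheta=w/M$. The Gilbert--Varshamov bound with relative distance $1/100$ gives, for every $p$, a code $\CC\subseteq\{\pm p^{-1/2}\}^p$ with
\[
|\CC|\ge(2/1.06)^p,\qquad \langle\sa,\sa'\rangle\le49/50\quad\text{for distinct }\sa,\sa'\in\CC .
\]
Independently for each level $t=1,\dots,K$, draw a uniform codeword $\sa_t\in\CC$, an independent uniform index $j_t\in[M]$, and a table with rows $\sigma_{t,1},\dots,\sigma_{t,M}\in\{\pm p^{-1/2}\}^p$. The table is uniform subject to $\frac1M\sum_j\sigma_{t,j}=\vartheta\sa_t$.

\begin{lemma}\label{lem:guess}
If a procedure adaptively reads at most $q$ rows of table $t$ and outputs $\y\in\br^p$, then $\Pr(\|\y-\sa_t\|\le1/4)\le0.98^p$.
\end{lemma}
\begin{proof}
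First let $\sa_t$ be uniform on the whole cube. Given $\sa_t$ the rows are exchangeable, so we may assume that the first $q$ rows are read. The columns are then independent.

In one column, condition on fewer than $q$ earlier signs. Under either value of the hidden sign, the probability that the next sign is positive lies in $[1/4,3/4]$. The two probabilities differ by at most $16w/(15M)$. Each sign therefore contributes at most $\frac{16}3(\frac{16w}{15M})^2\le7/M$ to the Kullback--Leibler divergence, for a total of at most $7/16$. By Pinsker's inequality the total variation distance is at most $1/2$. So the smaller of the two posterior probabilities in column $i$, say $\pi_i$, has mean at least $1/4$.

Let $W$ count the coordinates in which $\y$ does not have the sign of $\sa_t$. Given the rows read, the hidden signs are independent, so $\BE\,2^{-W}\le\BE\prod_i(1-\pi_i/2)\le(7/8)^p$. The event $\|\y-\sa_t\|\le1/4$ forces $W\le p/16$. Its probability is thus at most $(2^{1/16}\cdot7/8)^p\le0.92^p$. Conditioning on $\sa_t\in\CC$ multiplies this by at most $1.06^p$.
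\end{proof}

\textbf{The objective.} Fix two even $C^\infty$ functions. The cutoff $\chi:\br\to[0,1]$ is $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. The function $\phi$ is convex, vanishes on $[-4,4]$ and has slope $1$ on $[5,\infty)$. Let $r=0$, and let $X$ be the ball of radius $D/2$ about the origin of $\br^{[K]\times\CC}$. Define
\[
\rho=\frac{D}{14K^{3/2}},\qquad\gamma=\frac{56\epsilon\sqrt K}{D},\qquad\xi_0=7K\rho,\qquad\xi_t=x_{t,\sa_t},
\]
\[
\Gamma(u,v)=\gamma\rho\,\phi\Big(\frac{u-v}\rho\Big),\qquad F(\x)=\sum_{t=1}^K\Gamma(\xi_{t-1},\xi_t).
\]
Then $F$ is convex and nonnegative. It vanishes at the point of $X$ with all $\xi_t=\xi_0$ and all other coordinates zero. By Jensen's inequality,
\begin{equation}\label{biggap}
|\xi_K|\le\rho\quad\Longrightarrow\quad F(\x)\ge K\gamma\rho\,\phi(6)\ge4\epsilon .
\end{equation}
We will use the identities $\gamma/\rho=784\epsilon K^2/D^2$ and $\gamma\sqrt K=56\epsilon K/D$.

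For a width $\eta\le\rho/4$ that does not depend on $p$, put
\[
\Psi(u,v)=\Gamma(u,v)-\Gamma(u,v\chi(v/\eta)),\qquad\Psi_t=\Psi(\xi_{t-1},\xi_t),\qquad\widetilde F=F-\sum_t\Psi_t .
\]
The following facts come directly from the definitions.
\begin{itemize}
\item[(P1)] $|\Psi|\le2\gamma\eta$, and $\Psi(u,v)=0$ unless $|u|>2\rho$ and $|v|<2\eta$. Moreover, $\Psi$ is constant in $u$ on each of the rays $u\ge7\rho$ and $u\le-7\rho$.
\item[(P2)] $\Gamma$ and $\Psi$ have gradients $O(\gamma)$ and Hessians $O(\gamma/\eta)$. Each $\xi_t$ occurs in at most two links, so sums over $t$ have gradients $O(\gamma\sqrt K)$ and Hessians $O(\gamma/\eta)$.
\item[(P3)] If $|\xi_i|<\eta$ for all $i\ge t$, then near $\x$ we have $\Psi_i=0$ for $i>t$, and the links $i\ge t$ of $\widetilde F$ sum to $\Gamma(\xi_{t-1},0)$. So $\widetilde F$ can be evaluated there without knowing $\sa_t,\dots,\sa_K$.
\end{itemize}
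To handle unbounded queries we use $\pi(\x)=(1-\chi(2\|\x\|/D))\x$. This map is the identity on $X$ and satisfies $\|\pi\|\le D$. Its first and second derivatives are $O(1)$ and $O(1/D)$. Since $\sqrt K/D\le1/\rho$, composing with $\pi$ preserves the bounds for sums in (P2).

\textbf{Progress along the chain.} In each family below, a query determines a point $\x$ with $\|\x\|\le D$ and vectors $\y_1,\dots,\y_K\in\br^p$. The point is the value of $\pi$ at which the chain is evaluated, and the $\y_i$ are zero unless stated otherwise. Queries to a layer that contains no hidden data are given $\x=0$.

Call a query \emph{blind from $t$} if $|x_{i,\sa_i}|<\eta$ and $\|\y_i-\sa_i\|>1/4$ for all $i\ge t$. Call the family \emph{chained} if, for each $t$, a fixed rule correctly answers all queries that are blind from $t$. For a query to component $j$, the rule may use the query, the data of the levels below $t$, the row $\sigma_{t,j}$ and whether $j=j_t$. It may use $\sa_t$ only if $j=j_t$.

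\begin{lemma}\label{lem:chain}
Let $p$ be a large enough constant times $\log(MKD/\eta)$. An algorithm that is $\epsilon$-optimal on every member of a chained family uses at least $MK/256$ samples in expectation on some member.
\end{lemma}
\begin{proof}
Treat the output as one more query, and append dummy queries after it. Simulate the algorithm in $K$ phases. In phase $t$, answer every query by the rule for level $t$, extended arbitrarily to queries that are not blind. End the phase after $q$ queries, or as soon as component $j_t$ has been queried.

The queries of phase $t$ are an initial part of the sequence that would be made if the rule always reported $j\ne j_t$. That sequence is independent of $j_t$ and of the later levels, and it depends on level $t$ through at most $q$ rows. This has two consequences.

First, a phase has fewer than $q$ queries with probability at most $q/M\le1/16$. By Markov's inequality, the phases contain more than $qK/2$ queries with probability at least $7/8$.

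Second, suppose a query of phase $t$ is not blind from $t$. Then for some $i\ge t$, the codeword $\sa_i$ is within $1/4$ of $\y_i$ or is one of the at most $D^2/\eta^2$ codewords $\sa$ with $|x_{i,\sa}|\ge\eta$. By Lemma~\ref{lem:guess} and a union bound, this happens for some query with probability at most $qK^2(1+D^2/\eta^2)0.98^p\le1/8$.

Outside these two bad events, the real run coincides with the simulation for more than $qK/2$ queries, all of which have $|\xi_K|<\eta$. If the expected number of samples were at most $qK/8$, the algorithm would stop within $qK/2$ samples with probability at least $3/4$. By~\eqref{biggap} its gap would then be at least $4\epsilon$ with probability at least $1/2$, a contradiction. Finally, $q\ge M/32$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:} Below, $c_1$ and then $c$ are small enough universal constants.

\emph{The term $m+n$.} Let $X=[-D/2,D/2]$, and draw a uniform sign and a uniform special index. Take either $g_j(x)=\pm mL_gx\,\mathbf 1\{j=j^*\}$ and $f_i(u)=L_fu$, or $g_j(x)=L_gx$ and $f_i(u)=\pm nL_fu\,\mathbf 1\{i=i^*\}$. Let $M$ be $m$ or $n$ accordingly. An algorithm with at most $M/8$ expected samples stops within $M/2$ samples, without meeting the special index, with probability at least $1/4$. On that event its output is independent of the sign. Its expected gap is then at least $L_fL_gD/8>\epsilon$.

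For each remaining term we construct a chained family for all integers $1\le K\le K_*$, where $MK_*$ is $c$ times that term. If $K_*\ge1$, we apply Lemma~\ref{lem:chain} with $K=\lfloor K_*\rfloor$. Otherwise the term is $O(M)$ and is already covered. If the layer has fewer than $16$ components, we build the family with $M=16$ and let every actual component be the average of the sixteen. This loses only a constant factor.

\emph{The terms with exponent $3/4$.} Let $\eta=\rho/4$ and
\[
F_j=\widetilde F+M\sum_t\mathbf 1\{j=j_t\}\Psi_t .
\]
The $F_j$ average to $F$. Each $\Psi_t$ occurs in one component, and each $\xi_t$ in at most two links. So by (P2), the gradients of the $F_j$ have root mean square $O(\gamma\sqrt{MK})$, and their mean-square smoothness constant is $O(\sqrt M\gamma/\rho)$. The same holds for $F_j\circ\pi$. By (P3), both of the following families are chained.

For $M=m$, take $g_j=F_j\circ\pi/L_f$, $f_i(u)=L_fu$ and $K_*=c\,m^{-1/4}(AD^2/\epsilon)^{1/2}$. The smoothness constant of the $g_j$ is $O(\sqrt m\,\epsilon K^2/(L_fD^2))\le\ell_g$. Also $\|\partial g\|=O(\gamma\sqrt K/L_f)\le\ell_gD\le L_g$.

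For $M=n$, take $g_j(\x)=L_g\x$, $f_i(\su)=F_i(\pi(\su/L_g))$ and $K_*=c\,n^{-1/4}(BD^2/\epsilon)^{1/2}$. The smoothness constant of the $f_i$ is $O(\sqrt n\,\epsilon K^2/(L_gD)^2)\le\ell_f$. Since $K\le c(BD^2/\epsilon)^{1/2}$, the Lipschitz constant of $f$ is
\begin{equation}\label{lip}
O(\gamma\sqrt K/L_g)=O\big(c\sqrt{\epsilon\ell_f}\big)\le L_f .
\end{equation}

\emph{The term with exponent $6/7$.} Let $M=m$ and $K_*=c\,m^{-1/7}(CD^3/\epsilon)^{2/7}$. Put
\[
\alpha=c_1\ell_g\rho^2,\qquad\bar\alpha=\vartheta\alpha,\qquad\eta=\bar\alpha/L_g .
\]
Then $\eta\le\rho/4$ by~\eqref{norm}. Define
\[
g_j(\x)=\Big(\tfrac{L_g}2\x,\ \big(\alpha\chi(\xi_{t-1}/\rho)\,\sigma_{t,j}\big)_{t\le K}\Big),\qquad
f_i(\su,\sv_1,\dots,\sv_K)=\widetilde F+\sum_t\Big(1-\chi\big(8\|\sv_t/\bar\alpha-\sa_t\|\big)\Big)\Psi_t .
\]
The chain is evaluated at $\pi(\x)$ in $g_j$ and at $\pi(2\su/L_g)$ in $f_i$. An outer query has $\y_t=\sv_t/\bar\alpha$.

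If $\Psi_t\ne0$ at $\x\in X$, then $\chi(\xi_{t-1}/\rho)=1$ by (P1). The block $\sv_t$ of $g(\x)$ then equals $\bar\alpha\sa_t$, so the factor in front of $\Psi_t$ is $1$. Hence $f\circ g=F$ on $X$.

An inner query that is blind from $t$ has zero blocks beyond $t$, and its block $t$ involves level $t$ only through $\sigma_{t,j}$. For an outer query that is blind from $t$, the factors in front of $\Psi_t,\dots,\Psi_K$ vanish nearby. With (P3), this shows that the family is chained.

Distinct table blocks of $g_j$ depend on distinct coordinates. So on $X$, each $\partial g_j$ has norm at most $L_g/2+O(\alpha/\rho)\le L_g$ and Lipschitz constant $O(\alpha/\rho^2)\le\ell_g$. By (P1) and (P2), the gradient of $f_i$ is $O(\sqrt K(\gamma/L_g+\gamma\eta/\bar\alpha))=O(\gamma\sqrt K/L_g)$. We have $1\le K\le c(BD^2/\epsilon)^{2/7}\le c(BD^2/\epsilon)^{1/2}$, so~\eqref{lip} applies. The Hessian of $f_i$ has norm
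\[
O\Big(\frac{\gamma}{\eta L_g^2}+\frac{\gamma}{L_g\bar\alpha}+\frac{\gamma\eta}{\bar\alpha^2}\Big)=O\Big(\frac{\gamma}{L_g\bar\alpha}\Big)=O\Big(\frac{\sqrt m\,\epsilon K^{7/2}}{c_1L_g\ell_gD^3}\Big)\le\ell_f
\]
for $K\le K_*$. All these bounds hold for each component, which also proves the last assertion of the theorem. \qed

\medskip
\noindent\textbf{Proof of the lower bound in Theorem~\ref{thm:nonsmooth}:} The term $m$, and the cases $K_*<1$ and $m<16$, are handled as above. Now $f$ must be convex and free of hidden data, so it will decode the table by maximizing over all codewords. Let $M=m$, $K_*=c\,m^{-1/8}(AD^2/\epsilon)^{1/2}$ and
\[
\bar A=c_1A,\qquad\eta=\gamma/\bar A,\qquad\alpha=\bar A\rho^2,\qquad\bar\alpha=\vartheta\alpha .
\]
For $K\le K_*$ we have $\gamma/\rho\le\bar Am^{-1/4}/20$. It follows that
\begin{equation}\label{margin}
\eta\le\rho/20,\qquad|\Psi|\le2\gamma\eta\le\bar\alpha/100 .
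\end{equation}

\emph{Selecting one link.} Decoding all links at once would inflate the Lipschitz constant of $f$ by $\sqrt K$. We avoid this with a smooth indicator of the front of the chain, a device from~\cite{Arjevani}:
\[
\Theta_t=\chi(\xi_{t-1}/\rho)\Big(1-\chi\Big(\tfrac2\rho\big\|\big(\xi_i\chi(4\xi_i/\rho)\big)_{i\ge t}\big\|\Big)\Big).
\]
Its gradient is $O(1/\rho)$ and its Hessian is $O(1/\rho^2)$. It vanishes, with all its derivatives, unless $|\xi_{t-1}|>\rho$ and $|\xi_i|<\rho$ for all $i\ge t$. At any point this holds for at most one $t$.

Fix an odd smooth function $\tau$ that is bounded and has bounded derivatives, with $\tau=0$ on $[0,1]$, $|\tau|\le2$ on $[1,2]$, $\tau(z)=z$ on $[2,7]$ and $\tau\ge7$ beyond $7$. Put
\[
\cc_t=\big(\Theta_t,\tau(\xi_{t-1}/\rho)\big),\qquad W\big((\theta,z),v\big)=\theta\,\Psi(\rho z,v).
\]
The vectors $\cc_t$ lie in a fixed box, and $W(\cc_t,v)=\Theta_t\Psi(\xi_{t-1},v)$ by (P1). For $\cc$ in that box, the Hessian of $W$ with respect to $(\rho\cc,v)$ is $O(\gamma/\eta)=O(\bar A)$. Choose $\widehat A=O(\bar A)$ so that $W(\cc,v)+\widehat A(\rho^2\|\cc\|^2+v^2)$ is convex there.

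\emph{The two layers.} Define
\[
U(\x)=F(\x)-\sum_t\Theta_t(\Psi_t+\bar\alpha)-\widehat A\|\x\|^2,\qquad
G_j(\x)=\Big(U(\x),\ \x,\ \big(\cc_t,\ \|\cc_t\|^2,\ \alpha\Theta_t\sigma_{t,j}\big)_{t\le K}\Big).
\]
Treating the blocks as free variables $(U,\x,(\cc_t,b_t,\sv_t)_t)$, define
\[
f_0=U+\widehat A\|\x\|^2+\max_{t\le K,\ \sa\in\CC}\Big\{W(\cc_t,x_{t,\sa})+\widehat A\rho^2(\|\cc_t\|^2-b_t)+\langle\sa,\sv_t\rangle\Big\}
\]
on the convex set where $\|\x\|\le D$ and every $\cc_t$ lies in the box. Moving $\widehat A\|\x\|^2$ inside the maximum shows that $f_0$ is convex. It contains no hidden data.

At the average of the $G_j(\x)$, the expression in braces equals $\Theta_t\big(\Psi(\xi_{t-1},x_{t,\sa})+\bar\alpha\langle\sa,\sa_t\rangle\big)$. By~\eqref{margin} and the separation of the code, it is maximized at $\sa=\sa_t$, with value $\Theta_t(\Psi_t+\bar\alpha)\ge0$. At most one $\Theta_t$ is nonzero, so the maximum over $t$ equals the sum over $t$. The composition is therefore $F$.

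\emph{Scaling.} Multiply the block $\x$ of $G_j$ by $\bar AD$ and the blocks $\cc_t,b_t$ by $\alpha$, and undo this scaling in the argument of $f_0$. Since $\gamma\le\bar A\rho$, each piece of $f_0$ then has gradient $O(1)$. So $f_0$ is $L_0$-Lipschitz for a universal $L_0$. Infimal convolution with $L_0\|\cdot\|$ extends it to a convex $L_0$-Lipschitz function on the whole space.

Each scaled $G_j$ has first derivative $O(\bar AD)$ and second derivative $O(\bar A)$ on $X$. For $U$ this follows from (P2), \eqref{margin} and $\bar\alpha\le\bar A\rho^2$. For the other blocks it holds because only one $\Theta_t$ contributes at each point, and the terms $\tau(\xi_{t-1}/\rho)$ depend on distinct coordinates. Set
\[
g_j=(L_0/L_f)\,G_j\circ\pi,\qquad f(\su)=f_0(L_f\su/L_0).
\]
Then $f$ is convex and $L_f$-Lipschitz. For small $c_1$, each $\partial g_j$ is $\ell_g$-Lipschitz on $X$ and has norm at most $\ell_gD\le L_g$.

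\emph{The family is chained.} Consider a neighborhood of a query that is blind from $t$. There $\Theta_i=0$ and $\cc_i=0$ for $i>t$, while $\Theta_i$ and $\cc_i$ for $i\le t$ depend only on $\xi_0,\dots,\xi_{t-1}$. Moreover $\Theta_t=\chi(\xi_{t-1}/\rho)$, so $\Theta_t\Psi_t=\Psi_t$ by (P1). By (P3), $F-\Psi_t$ does not involve $\sa_t,\dots,\sa_K$, and hence neither does $U$. Level $t$ thus enters only through $\sigma_{t,j}$.

Lemma~\ref{lem:chain} now gives $\Omega(mK_*)=\Omega(m^{7/8}\sqrt{AD^2/\epsilon})$ inner samples. The dimensions are $O(K2^p)$, which is polynomial in $m$ and $AD^2/\epsilon$. \qed

\end{document}
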